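# The Loss Exponent of the $J$-Choice $K$-Best Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(J,K)$-secretary problem an algorithm sees the relative ranks of candidates arriving in random order, selects at most $J$ of them, and gains one unit for each of the $K$ best that it selects. Buchbinder, Jain, and Singh characterized the optimal payoff by a linear program and solved it asymptotically for $(2,1)$ and $(1,2)$. We study the *loss* $\ell(J,K)$, the gap between $\min(J,K)$ and the optimal payoff, in the worst case over the number of candidates. We determine $f=\ln(\sqrt K/\ell(J,K))$ up to a factor $1+o(1)$ whenever $K\to\infty$ and $|J-K|/\sqrt K\to\infty$.

- For $J>K$, we have $J-K\sim\kappa\sqrt{2Kf}+f\ln K$, where $\kappa=2.4048\ldots$ is the first positive zero of the Bessel function of order zero.
- For $J<K$, we have $f\sim K\,I(J/K)$, where $I$ is the value of an explicit convex program.

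We also treat algorithms that see numerical values and keep the best $K$ of their $J$ selections. When $K\to\infty$ and $(J-K)\ln K/K\to\infty$, their optimal competitive ratio is $1-\exp(-(1+o(1))(J-K)/\ln K)$. In this range, this closes the gap in the exponent left by Ezra, Feldman, and Nehama.

*Keywords:* secretary problem; multiple choices; overbooking; large deviations

## 1. Introduction.

An employer meets $n$ candidates in uniformly random order. She learns only how each compares with the earlier ones, and must accept or reject on the spot. With a single choice, her optimal probability of hiring the best candidate tends to $1/e$ (Dynkin [4], Lindley [12]).

Buchbinder et al. [1] formulated the general version, in which she has $J$ choices and is paid for each of the $K$ best candidates that she hires. They proved that the optimal expected payoff $\mathrm{OPT}_n(J,K)$ is the value of a linear program. They computed its limit as $n\to\infty$ for $(J,K)=(2,1)$ and $(1,2)$ [1, Theorem 2], and left the other pairs open.

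Chan et al. [2] later gave a procedure that solves the limiting program for any fixed pair. The procedure does not reveal how the answer depends on $J$ and $K$. Moreover, when $J$ is far from $K$ the payoff is extremely close to the offline value $\min(J,K)$, so the informative question is how fast the difference vanishes.

### 1.1. Our contributions.

We answer this question for large $K$. Define the loss
$$\ell(J,K)=\sup_{n\ge K}\big(\min(J,K)-\mathrm{OPT}_n(J,K)\big).$$
An upper bound on $\ell$ gives an algorithm for every $n$, and a lower bound applies to all algorithms once $n$ is large. Table 1 summarizes our results, in which upper and lower bounds match. We write $a\ll b$ for $a/b\to0$, and $a\sim b$ for $a/b\to1$. Throughout, $\kappa=2.4048\ldots$ is the first positive zero of the Bessel function $\mathsf J_0$.

**Table 1.** The loss exponent as $K\to\infty$, up to a factor $1+o(1)$. The function $I$ is defined in (9).

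| Number of choices | $\ln(\sqrt K/\ell(J,K))$ |
|---|---|
| $J/K\to\alpha\in[0,1)$ | $I(\alpha)K$ |
| $\sqrt K\ll K-J\ll K$ | $(K-J)^2/(2\kappa^2K)$ |
| $\sqrt K\ll J-K\ll K/\ln K$ | $(J-K)^2/(2\kappa^2K)$ |
| $J-K\sim cK/\ln K$, with $c>0$ fixed | $xK/\ln^2K$, where $\kappa\sqrt{2x}+x=c$ |
| $J-K\gg K/\ln K$ | $(J-K)/\ln K$ |

#### 1.1.1. More choices than targets.

The last three rows follow from one formula (Theorem 1), which has two terms. The first pays for Gaussian fluctuations in the bulk of the sequence. The second pays for the very first arrivals, which are unlikely to be among the $K$ best but cannot be ignored when the permitted loss is tiny. Because of the second term, for fixed $\alpha>1$ the loss with $\alpha K$ choices is $\exp(-(\alpha-1+o(1))K/\ln K)$. It is *not* exponentially small in $K$.

#### 1.1.2. The cardinal version.

In the overbooking problem of Ezra et al. [5], the algorithm sees values and earns the sum of the $K$ largest among its $J$ selections. They showed that the optimal relative loss lies between $e^{-J}$ and
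$$Ke^{-(J-8K)/(2+2\ln K)}+e^{-J/6}.$$
For $K\to\infty$ and $J-K\gg K/\ln K$, we prove that it is $\exp(-(1+o(1))(J-K)/\ln K)$ (Theorem 2). Thus the factor $\ln K$ is necessary, the factor $2$ can be removed, and $8K$ can be replaced by $K$. In this range, seeing the values does not improve the exponent.

#### 1.1.3. Fewer choices than targets.

For fixed $\alpha<1$ the loss with $\alpha K$ choices is exponentially small in $K$, and we identify the rate (Theorem 3). Frank and Samuels [6] treated the case $J=1$. They showed that $\ell(1,K)^{1/K}\to1-t^*$, where $t^*\approx0.2834$. Their constant gives the endpoint $I(0)=-\ln(1-t^*)$ of our rate function.

### 1.2. Related work.

The case $K=1$ goes back to Gilbert and Mosteller [7]. Its limiting thresholds were described by Matsui and Ano [13] and by Chan et al. [2]. Grau Ribas and Sánchez Galán [8] recently found the finite-$n$ corrections for fixed $J$. The case $J=1$ is the problem of Gusein-Zade [9]. For $J=K$, the algorithm of Kleinberg [11] has loss $O(\sqrt K)$, which explains our normalization.

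The closest works are [2], [5], and [6]. Our Lemma 1 is the dynamic programming form of the continuous program in [2], and we include its proof for completeness. The idea of accepting only the few best candidates early on, and relaxing this rule over time, produces the factor $\ln K$ in the algorithm of [5]. We use the same idea in §4. Chernoff bounds and exponential changes of measure are standard tools of large deviations theory [3].

## 2. Introducing the technique: Marginal values.

We write $t=e^{-s}$ for the fraction of candidates that have arrived, so $s=0$ is the end of the process. Let $B_t$ be binomial with parameters $K$ and $t$. We use that $\Pr[B_t\ge k]\ge t^k$ for $0\le k\le K$, and that both $\Pr[B_t\ge\lfloor Kt\rfloor]$ and $\Pr[B_t\le\lceil Kt\rceil]$ are at least $1/2$ [10].

Put $p_k(s)=\Pr[B_t\ge k]$ and $F(s,x)=\sum_{k=1}^K\min(p_k(s),x)$. Define $\Delta_0\equiv1$ and, for $j\ge1$,
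$$\Delta_j(0)=0,\qquad \Delta_j'=F(s,\Delta_{j-1})-F(s,\Delta_j).\tag{1}$$
The function $\Delta_j$ is the marginal value of a $j$th choice.

**Lemma 1 (Linear Program to Differential Equations).** *Each $\Delta_j$ is nondecreasing, $0\le\Delta_j\le\Delta_{j-1}$, and $\sum_{j\ge1}\Delta_j(s)=K(1-t)$. With $\delta_j=\lim_{s\to\infty}\Delta_j(s)$,*
$$\ell(J,K)=\sum_{j>J}\delta_j\quad(J\ge K),\qquad \ell(J,K)=\sum_{j=1}^J(1-\delta_j)\quad(J\le K).\tag{2}$$

**Proof.** If $\Delta_{j-1}$ is nonnegative and nondecreasing, it is a supersolution of the scalar equation for $\Delta_j$. Hence $\Delta_j\le\Delta_{j-1}$ and $\Delta_j'\ge0$, and the first two claims follow by induction.

Since $F(s,1)=Kt$, the sum $V_J=\Delta_1+\dots+\Delta_J$ satisfies
$$V_J'=Kt-F(s,\Delta_J)=\sum_{k=1}^K(p_k-V_J+V_{J-1})^+.\tag{3}$$
Thus $V_J\le K$ and $\Delta_J\le K/J$. Letting $J\to\infty$ in (3) gives the third claim, and so $\sum_j\delta_j=K$.

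Now fix $n$. The relative ranks are independent, and the $i$th is uniform on $\{1,\dots,i\}$. Let $p_k^n(i)$ be the probability that at least $k$ of the $K$ best candidates are among the first $i$. Given the history, this is the probability that candidate $i$, if of relative rank $k$, is one of the $K$ best. The optimal payoff $V_j^n(i)$ from positions after $i$, with $j$ choices left, therefore satisfies $V_0^n=0$, $V_j^n(n)=0$, and
$$V_j^n(i-1)=V_j^n(i)+\frac1i\sum_{k=1}^K\big(p_k^n(i)-V_j^n(i)+V_{j-1}^n(i)\big)^+.$$
On any range $i/n\ge t_0>0$ this is a convergent Euler scheme for the Lipschitz system (3). The earlier positions contribute at most $Kt_0$. Hence $\mathrm{OPT}_n(J,K)\to\sum_{j\le J}\delta_j$.

Finally, $\mathrm{OPT}_n$ is nonincreasing for $n\ge K$, because an algorithm can insert a dummy worst candidate at a random position. This proves (2). ∎

We treat the two sums in (2) together. Let $X_j^+=\Delta_j$ and $X_j^-=1-\Delta_j$, and define
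$$m^+(s,x)=\#\{k:p_k(s)>x\},\qquad m^-(s,x)=\#\{k:1-p_k(s)<x\},$$
where $k$ ranges over $1,\dots,K$. We drop the sign when a statement holds for both. With an oriented integral, (1) reads
$$X_j'=\int_{X_j}^{X_{j-1}}m(s,x)\,dx.\tag{4}$$

**Lemma 2 (Comparison).** *Let $\Phi_0,\Phi_1,\dots$ be nonnegative Lipschitz functions on $[s_0,S]$ with $\Phi_0\ge X_0$ and $\Phi_j(s_0)\ge X_j(s_0)$. Suppose that for each $j\ge1$, almost everywhere on the set $\{\Phi_j<1\}$,*
$$\Phi_j'\ge\int_{\Phi_j}^{\Phi_{j-1}}m(s,x)\,dx.$$
*Then $X_j\le\Phi_j$ on $[s_0,S]$ for all $j$.*

**Proof.** Assume $X_{j-1}\le\Phi_{j-1}$. Wherever $X_j>\Phi_j$ we have $\Phi_j<1$, and then
$$(X_j-\Phi_j)'\le-\int_{\Phi_j}^{X_j}m-\int_{X_{j-1}}^{\Phi_{j-1}}m\le0.$$
So $X_j\le\Phi_j$, and the lemma follows by induction. ∎

The next two lemmas supply our upper and lower bounds.

**Lemma 3 (Barrier to Upper Bound).** *Fix a sign. Let $\lambda$ be a measurable function on $[0,S]$, bounded between positive constants, and let $u$ be positive and Lipschitz. Put*
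$$\psi=K\big|\ln(1-t+te^{\pm\lambda})\big|,\qquad\gamma=u\,\big|e^{\pm1/u}-1\big|,$$
*and suppose that $u'\ge\gamma/\lambda$. Let $b(0)=0$, with $b'=\gamma\psi/\lambda$ for the upper sign and $b'=\gamma(\psi-1/u)/\lambda$ for the lower sign. Then*
$$X_j^\pm(S)\le\exp\Big(\mp\frac{j-b(S)}{u(S)}\Big).$$

**Proof.** We apply Lemma 2 to $\Phi_j=\exp(\mp(j-b)/u)$. Its initial and boundary conditions hold by inspection. Suppose $\varphi=-\ln\Phi_j>0$. Then
$$\Phi_j'=\frac{\Phi_j}{u}(\varphi u'\pm b'),\qquad|\Phi_{j-1}-\Phi_j|=\frac{\gamma\Phi_j}{u}.$$

For the upper sign, the Chernoff bound $p_k\le e^{\psi-\lambda k}$ gives $m^+(s,x)\le(\psi+\varphi)/\lambda$ for $x\ge\Phi_j$.

For the lower sign we have $1-p_k\le e^{\lambda(k-1)-\psi}$ and $\psi\le K\lambda$. These give $m^-(s,x)\ge(\psi-\varphi-1/u)/\lambda$ for $x\ge\Phi_{j-1}$.

In both cases the differential inequality of Lemma 2 follows. ∎

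For lower bounds we change the arrival rate of the candidates of small relative rank, so that an algorithm has either too few choices or too many. Let $H(w)=w\ln w-w+1$, with $H(0)=1$.

**Lemma 4 (Tilt to Lower Bound).** *Let $k:[0,S]\to\{0,\dots,K\}$ and $w:[0,S]\to[0,\infty)$ be bounded and measurable. Put*
$$\Lambda=\int_0^Skw,\qquad C(s)=\int_s^SkH(w),\qquad v=\int_0^Skw\ln^2w.$$
*Let $P^+(s)=\Pr[B_t\ge k(s)]$ and $P^-(s)=\Pr[B_t\le k(s)]$, and set $c=\inf_{0<s\le S}e^{-C(s)}P^\pm(s)$. Then*
$$X_j^\pm(S)\ge\tfrac12\,c\,e^{-2\sqrt v},$$
*provided $1\le j\le\Lambda-2\sqrt\Lambda$ for the upper sign, or $j>\Lambda+2\sqrt\Lambda$ for the lower sign.*

**Proof.** Let $\pi(s)=ce^{C(s)}$, a continuous function that is at most $P^\pm(s)$ for $s>0$. For $x<\pi(s)$ we have $m^+(s,x)\ge k(s)$ in the first case and $m^-(s,x)\le k(s)$ in the second. By (4), in either case,
$$X_i'\ge k\big(\min(X_{i-1},\pi)-X_i\big)\quad\text{whenever }X_i<\pi.\tag{5}$$
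Here we set $X_i=X_0$ for $i<0$.

Run a Poisson process of intensity $k(s)$ from $s=S$ down to $s=0$, and let $N(s)$ count its points in $[s,S]$. Let $T$ be the first moment at which $X_{j-N(s)}(s)\ge\pi(s)$. Consider the process that equals $X_{j-N(s)}(s)$ before $T$ and $\pi(T)$ from $T$ on. By (5) it is a supermartingale, so
$$X_j(S)\ge\mathbb E[\pi(T);\ T\text{ exists}].$$
For the upper sign, $T$ exists if $N(0)\ge j$, because $X_0^+=1$. For the lower sign, $T$ exists if $N(0)<j$, because $X_i^-(0)=1$ for $i\ge1$.

Let $Q$ be the law under which the intensity is $kw$. On the support of $Q$, its density up to time $s$ is $e^{C(s)+M(s)}$. Here $M(s)$ is the sum of $\ln w$ over the points in $[s,S]$, minus $\int_s^Skw\ln w$. Hence
$$X_j(S)\ge c\,\mathbb E_Q[e^{-M(T)};\ T\text{ exists}].$$
Under $Q$, the process $M$ is a martingale with final variance $v$, and $N(0)$ is Poisson with mean $\Lambda$. By the inequalities of Doob and Chebyshev, with probability at least $1/2$ both $\sup|M|\le2\sqrt v$ and $|N(0)-\Lambda|\le2\sqrt\Lambda$. The lemma follows. ∎

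## 3. Matching a barrier and a tilt near the diagonal.

We now choose the functions in Lemmas 3 and 4 so that the two bounds agree. Both choices use the following profiles, which are constructed in the appendix. Let $r(t)=\sqrt{(1-t)/t}$.

**Lemma 5.** *There are continuous functions $h,z$ on $[0,1]$, continuously differentiable on $(0,1)$, such that $1/\kappa\le h\le e^2/\kappa$, the ratio $z/\sqrt{1-t}$ lies between positive constants, and*
$$\frac{d}{dt}\frac1h=-\frac rz,\qquad\int_0^th^2=1-z(t)^2,\qquad\int_0^1(zr+h)\,dt=\kappa.$$

In the rest of this section, $K\to\infty$, $1\ll f\ll K$, and $\eta\in(0,1/4)$ is fixed. Put
$$\rho=\sqrt{2f/K},\qquad G(f)=\kappa\sqrt{2Kf}+f\ln K.$$
Note that $K\rho=\sqrt{2Kf}$, and that $f$ and $\sqrt K$ are both $o(K\rho)$.

**Lemma 6 (The Barrier).** *Let $s_1=2\ln(1/\rho)$. For either sign and large $K$, there are functions satisfying Lemma 3 on $[0,s_1]$ with $u\ge1/\eta$ and*
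$$f\,u(s_1)\le\tfrac12(1+\eta)\kappa K\rho,\qquad\pm(b(s_1)-K)\le\tfrac12(1+\eta)\kappa K\rho.$$

**Proof.** For $\rho^2\le t\le1$, take
$$\lambda=\frac{\rho z}{\sqrt{t(1-t)}},\qquad u=\frac{1+\eta}{\rho h}.$$
For large $K$ we have $u\ge1/\eta$, and hence $\gamma\le1+\eta$. By Lemma 5, $du/ds=(1+\eta)/\lambda$, so Lemma 3 applies. The bound on $fu$ follows from $h\ge1/\kappa$.

Since $\lambda=O(\rho/\sqrt t)$ is bounded, we can expand:
$$\frac\psi\lambda=Kt\Big(1\pm\frac{(1-t)\lambda}2+O(\lambda^2)\Big),\qquad\gamma=1\pm\frac1{2u}+O(\rho^2).$$
For the lower sign, the extra term in $b'$ has size at most $u'/u$, which integrates to at most $2$. Integrating with $|ds|=dt/t$ gives
$$\pm(b(s_1)-K)\le\frac{K\rho}2\int_0^1(zr+h)\,dt+O\big(K\rho^2\ln(1/\rho)+1\big).$$
The integral equals $\kappa$, and the error term is $o(K\rho)$. ∎

**Lemma 7 (The Tilt).** *For large $K$, the following hold.*

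- *If $1\le j\le K+(1-\eta)G(f)$, then $\delta_j\ge e^{-(1+\eta)f}$.*
- *If $j\ge K-(1-\eta)\kappa K\rho$, then $1-\delta_j\ge e^{-(1+\eta)f}$.*

**Proof.** Choose $\xi>0$ with $\int_\xi^{1-\xi}(zr+h)\ge(1-\eta/2)\kappa$. We apply Lemma 4 with any $S\ge f+\ln K$ and the following functions.

1. For $\xi\le t\le1-\xi$, let $w=e^{\pm\rho h}$ and $k=\lfloor Kt\pm K\rho z\sqrt{t(1-t)}\rfloor$.
2. For the other $t\ge1/K$, let $w=1$. Take $k=\lfloor Kt\rfloor$ for the upper sign and $k=\lceil Kt\rceil$ for the lower sign.
3. For $t<1/K$, let $w=1$. Take $k=\lfloor f/s\rfloor$ for the upper sign and $k=0$ for the lower sign.

Then $v=O(f)$, and
$$C(s)\le(1+o(1))\frac{K\rho^2}2\int_0^th^2=(1+o(1))f\,(1-z^2).$$

In the first range, $k$ lies $\sqrt{2f}\,z+o(1)$ standard deviations from the mean. Applying Stirling's formula to the $\lceil\sqrt K\rceil$ terms beyond $k$ gives $P^\pm\ge\exp(-(1+o(1))fz^2)$, uniformly in $t$. In the second range $P^\pm\ge1/2$. In the third range $C=0$, $P^+\ge t^k\ge e^{-f}$, and $P^-\ge1/4$. Hence $\tfrac12ce^{-2\sqrt v}\ge e^{-(1+o(1))f}$.

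The first two ranges contribute to $\Lambda$ the amount
$$K\pm K\rho\int_\xi^{1-\xi}(zr+h)\,dt+O(f+\ln K).$$
For the lower sign this is all of $\Lambda$.

For the upper sign, the third range adds at least $f\ln K-o(G(f))$. Indeed, if $f\ge K/\ln^3K$, it adds at least
$$\int_{\ln K}^f(f/s-1)\,ds=(1-o(1))f\ln K.$$
If $f<K/\ln^3K$, then $f\ln K=o(K\rho)$ and there is nothing to prove.

In both cases $\sqrt\Lambda=O(\sqrt K+\sqrt{f\ln K})=o(K\rho)$, so the stated indices $j$ satisfy the hypothesis of Lemma 4. Letting $S\to\infty$ completes the proof. ∎

## 4. More choices than targets.

### 4.1. The loss exponent.

**Theorem 1.** *Let $K\to\infty$ and $(J-K)/\sqrt K\to\infty$. Let $f_0>0$ be the solution of*
$$J-K=\kappa\sqrt{2Kf_0}+f_0\ln K.$$
*Then $\ell(J,K)=\sqrt K\,e^{-(1+o(1))f_0}$.*

**Proof.** Fix $\eta\in(0,1/4)$. We show that for every sequence $f\to\infty$ and all large $K$,
$$J\ge K+(1+5\eta)G(f)\ \Longrightarrow\ \ell(J,K)\le\sqrt K\,e^{-f},\tag{6}$$
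$$K\le J\le K+(1-2\eta)G(f)\ \Longrightarrow\ \ell(J,K)\ge\sqrt K\,e^{-(1+\eta)f}.\tag{7}$$
This suffices. We have $f_0\to\infty$, and $G(cf)/G(f)$ lies between $\sqrt c$ and $c$. So we can apply (6) and (7) to constant multiples of $f_0$ and let $\eta\to0$.

By passing to subsequences, we may assume that $f$ is always *small*, meaning $f\le K/\sqrt{\ln K}$, or always *large*, meaning the reverse. For large $f$, each of $K$, $f$, and $\sqrt{Kf}$ is $o(f\ln K)$.

*Upper bound.* Let $S=f+\ln K$. Lemmas 1 and 3 give
$$\ell(J,K)\le Ke^{-S}+\sum_{j>J}\Delta_j(S)\le e^{-f}+u(S)\,e^{-(J-b(S))/u(S)}.$$
So (6) follows from any barrier with
$$u(S)=o(\sqrt K),\qquad b(S)+fu(S)\le K+(1+5\eta)G(f).\tag{8}$$
We always take $u\ge1/\eta$ and $u'=(1+\eta)/\lambda$, so that $\gamma\le1+\eta$ and Lemma 3 applies. We also use $\psi\le\min(K\lambda,Kte^\lambda)$.

For small $f$, use Lemma 6 on $[0,s_1]$, and continue with $\lambda=1+(1-\eta)(s-s_1)$. For $s>s_1$ we have $b'\le2eK\rho^2e^{-\eta(s-s_1)}$. Therefore
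$$b(S)\le b(s_1)+O(f),\qquad u(S)\le u(s_1)+\frac{1+\eta}{1-\eta}\ln(1+S).$$
Since $1+S\le K$, this gives (8).

For large $f$, let $s_2=\max(1,f/K)$, $\lambda=(1-\eta)\max(s,s_2)$, and $u(0)=1/\eta$. Then $b'\le2K$ for $s\le s_2$, and $b'\le4Ke^{-\eta s}$ for $s>s_2$. Since $S/s_2\le2K$,
$$b(S)=O(K+f),\qquad u(S)\le\frac1\eta+\frac{1+\eta}{1-\eta}(1+\ln2K).$$
This again gives (8).

*Lower bound.* We claim that $\delta_j\ge e^{-(1+\eta)f}$ for $1\le j\le K+(1-\eta)G(f)$. For small $f$ this is Lemma 7. For large $f$, apply Lemma 4 with $S=f$, $w=1$, and $k=\min(K,\lfloor f/s\rfloor)$. Then $c\ge e^{-f}$, $v=0$, and
$$\Lambda\ge\int_{f/K}^f(f/s-1)\,ds\ge f\ln K-f,$$
which proves the claim.

By (2), $\ell(J,K)\ge\sqrt K\,\delta_{J+\lceil\sqrt K\rceil}$. Since $\sqrt K=o(G(f))$, we obtain (7). ∎

### 4.2. The cardinal version.

Now the candidates have adversarial nonnegative values. The algorithm knows $n$, sees each value on arrival, and selects at most $J$ candidates. It earns the sum of the $K$ largest selected values, and is compared with the sum of the $K$ largest values overall. Let $1-\varepsilon(J,K)$ be the infimum over $n$ of the best competitive ratio for $n$ candidates.

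**Theorem 2.** *If $K\to\infty$ and $J-K\gg K/\ln K$, then*
$$\varepsilon(J,K)=\exp\Big(-(1+o(1))\frac{J-K}{\ln K}\Big).$$

**Proof.** Break ties at random and run the optimal algorithm for the $(J,K)$-secretary problem. It misses each of the $K$ best candidates with probability at most $\ell(J,K)$, so $\varepsilon(J,K)\le\ell(J,K)$. In the present range $f_0\sim(J-K)/\ln K\gg K/\ln^2K$, so Theorem 1 gives the upper bound.

For the lower bound, fix $\eta\in(0,1)$, and put $f=(1+\eta)(J-K)/\ln K$ and $n=\lfloor e^{\eta f}\rfloor$. Suppose that an algorithm is $(1-\varepsilon)$-competitive on $n$ candidates.

Consider any instance whose values are zeros and distinct integers in $[1,n]$. Rejecting a positive value among the $K$ largest costs at least $1$, while the optimum is at most $Kn$. So the algorithm rejects any given such value with probability at most $\varepsilon Kn$.

In the *base instance*, candidate $i$ has value $n+1-i$. For $i>K$, let $m_i=\min(K,\lfloor f/\ln i\rfloor)$. With probability exactly $m_i/i$, the set of better candidates that precede $i$ has fewer than $m_i$ elements. There are at most $i^{m_i}\le e^f$ such sets.

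Fix one such set $A$, and modify the base instance by giving value $0$ to all candidates in $\{1,\dots,i-1\}\setminus A$. In the modified instance, $i$ is among the $K$ best. On the event that $A$ is the set of better candidates preceding $i$, the two instances look identical up to and including the arrival of $i$. Hence, in the base instance, this event and the rejection of $i$ occur together with probability at most $\varepsilon Kn$.

Counting the expected number of selections in the base instance now gives
$$J\ge K+\sum_{i=K+1}^n\frac{m_i}i-\varepsilon Kn^2e^f.$$
Let $s_0=\max(\ln(K+1),f/K)$. Since $f\ge K/\ln^2K$ for large $K$, we have $\eta f/s_0\ge K^{1-o(1)}$. The sum is therefore at least
$$\int_{s_0}^{\eta f}(f/s-1)\,ds\ge(1-o(1))f\ln K\ge J-K+1.$$
It follows that $\varepsilon\ge e^{-f}/(Kn^2)\ge e^{-(1+2\eta+o(1))f}$. Letting $\eta\to0$ completes the proof. ∎

## 5. Fewer choices than targets.

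### 5.1. A convex program.

Let $\mathrm{kl}(a,t)=a\ln\frac at+(1-a)\ln\frac{1-a}{1-t}$. For $0\le\alpha\le1$, define
$$I(\alpha)=\inf_{y,\nu}\ \sup_{0<t<1}\Big\{\mathrm{kl}(ty(t),t)+\int_0^ty\,H(\nu/y)\Big\}.\tag{9}$$
The infimum is over measurable functions on $[0,1]$ with $0\le\nu\le y\le1$ and $\int_0^1\nu\le\alpha$. We read $\nu/y$ as $0$ where $y=0$.

The program has a direct interpretation. Candidates of relative rank at most $Kty(t)$ normally arrive at rate $Ky(t)$. The inner integral is the cost of slowing this rate to $K\nu(t)$. The first term is the exponent of the probability that a candidate of larger relative rank is not among the $K$ best.

**Lemma 8.** *The function $I$ is convex, nonincreasing, and continuous on $[0,1]$, and $I(1)=0$.*

**Proof.** Both terms in (9) are jointly convex in $(y,\nu)$, so $I$ is convex, and it is nonincreasing by definition. Taking $y=\nu=1$ gives $I(1)=0$, and taking $y=1$, $\nu=0$ gives $I\le1$. Only continuity at $0$ remains.

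Replacing a feasible $\nu$ by $0$ raises the integrand by at most $\nu\ln(e/\nu)$. By concavity, $I(0)\le I(\alpha)+\alpha\ln(e/\alpha)$. ∎

### 5.2. The program and the marginal values.

**Lemma 9.** *If $K\to\infty$, $J\ge1$, and $J/K\to\alpha<1$, then $1-\delta_J=e^{-K(I(\alpha)+o(1))}$.*

**Proof.** *From the program to a lower bound.* Take $0\le\alpha'<\alpha$, or $\alpha'=0$ if $\alpha=0$. Let $(y,\nu)$ be feasible for $\alpha'$, with objective value $\varphi$. Apply Lemma 4 with the lower sign and $w=\nu/y$. Take $k=\lceil Kty\rceil$ for $t\ge1/K$, and $k=0$ for $t<1/K$.

The bound $\Pr[B_t=k]\ge e^{-K\,\mathrm{kl}(k/K,t)}/(K+1)$ gives $P^-\ge e^{-K\,\mathrm{kl}(ty,t)}/(K+1)$ whenever $k<Kt$ and $t\ge1/K$. In all other cases $P^-\ge1/4$. Also
$$C(s)\le K\int_0^tyH(\nu/y)+\ln K,\qquad v=O(K).$$
Moreover $\Lambda\le\alpha'K+\ln K$, and $\Lambda=0$ if $\alpha'=0$. So $J>\Lambda+2\sqrt\Lambda$ for large $K$. Letting $S\to\infty$ gives $1-\delta_J\ge e^{-K(\varphi+o(1))}$. By Lemma 8, $\varphi$ can be taken arbitrarily close to $I(\alpha)$.

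*From a lower bound to the program.* Suppose that $1-\delta_J\ge e^{-K\varphi}$ for infinitely many $K$. We show that $I(\alpha)\le\varphi$.

Fix a large integer $R$. Let $t_i=i/R$ and $d_i(j)=X_j^-(-\ln t_i)$, with $d_i(j)=0$ for $j\le0$. For $1\le i<R$ and $0\le k\le K$, we claim that
$$d_i(j)\le q+\mathbb E\,d_{i+1}(j-N),\tag{10}$$
where $q=\Pr[B_{t_i}\le k-1]$ and $N$ is Poisson with mean $k\ln(1+1/i)$. To see this, note that $m^-(s,x)\ge k$ when $t\ge t_i$ and $x>q$. Let $N_s$ be Poisson with mean $k(s+\ln t_{i+1})$. The functions $\Phi_j(s)=q+\mathbb E\,d_{i+1}(j-N_s)$ increase with $j$ and satisfy $\Phi_j'=k(\Phi_{j-1}-\Phi_j)$. Lemma 2 now gives (10).

Start with $j_1=J$. Given $j_i\ge1$, write $d_i(j_i)=e^{-Kg_i}$, so that $g_1\le\varphi$. Let $k_i$ be the least integer with $\Pr[B_{t_i}\le k_i]\ge d_i(j_i)/2$. Then $k_i\le\lceil Kt_i\rceil$. Apply (10) with $k=k_i$, for which $q<d_i(j_i)/2$. There is an integer $0\le N_i<j_i$ with
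$$\Pr[N=N_i]\;d_{i+1}(j_i-N_i)\ge d_i(j_i)/(2K).$$
Set $j_{i+1}=j_i-N_i$ and continue until $i=R$, where $g_R=0$.

Pass to a subsequence on which every $g_i$ converges, $k_i/(Kt_i)\to y_i\le1$, and $N_i/K\to n_i$. Let $\beta_i=i\ln(1+1/i)$, so that $0\le1-\beta_i\le1/(2i)$. Put $w_i=\min(1,Rn_i/(\beta_iy_i))$, with $w_i=0$ if $y_i=0$. We use the Chernoff bound for $B_{t_i}$, and the bound $\Pr[N=a]\le e^{-LH(a/L)}$ for a Poisson variable of mean $L$. In the limit they give
$$\mathrm{kl}(t_iy_i,t_i)\le g_i,\qquad\frac{\beta_iy_iH(w_i)}R\le g_i-g_{i+1},\qquad\sum_{i<R}\frac{\beta_iy_iw_i}R\le\alpha.\tag{11}$$

Define $y=y_i$ and $\nu=y_iw_i$ on $[t_{i-1},t_i)$ for $i<R$, and $y=\nu=1$ on $[t_{R-1},1]$. Let $\epsilon_R=(2+\ln R)/R$. By (11), $\int_0^1\nu\le\alpha+\epsilon_R$.

The map $t\mapsto\mathrm{kl}(ty_i,t)$ is nondecreasing, since it is nonnegative, convex, and zero at $0$. So on $[t_{i-1},t_i)$ the first term of (9) is at most $g_i$. By (11), the second term is at most $g_1-g_i+\epsilon_R$. Therefore $I(\alpha+\epsilon_R)\le\varphi+\epsilon_R$. Letting $R\to\infty$ and using Lemma 8 gives $I(\alpha)\le\varphi$. ∎

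### 5.3. The loss exponent.

**Theorem 3.** *The function $I$ is positive on $[0,1)$, and $I(\alpha)\sim(1-\alpha)^2/(2\kappa^2)$ as $\alpha\to1$. If $K\to\infty$, $J\ge1$, and $(K-J)/\sqrt K\to\infty$, then*
$$\ell(J,K)=\sqrt K\,e^{-(1+o(1))K\,I(J/K)}.$$

**Proof.** By (2), $1-\delta_J\le\ell(J,K)\le K(1-\delta_J)$. So Lemma 9 gives
$$K^{-1}\ln(\sqrt K/\ell(J,K))\to I(\alpha)\quad\text{if }J/K\to\alpha<1.\tag{12}$$

Next suppose that $\sqrt K\ll K-J\ll K$, and let $f_0=(K-J)^2/(2\kappa^2K)$. Apply Lemma 6 with the lower sign and $f=f_0/(1+\eta)^2$. Then $b(s_1)-J\ge fu(s_1)$ and $u(s_1)=o(\sqrt K)$. By Lemma 3, for large $K$,
$$\ell(J,K)\le\sum_{j=1}^JX_j^-(s_1)\le(1+u(s_1))\,e^{-f}\le\sqrt K\,e^{-f}.$$
In the other direction, Lemma 7 with $f=f_0/(1-2\eta)^2$ gives
$$\ell(J,K)\ge\sqrt K\,\big(1-\delta_{J-\lceil\sqrt K\rceil}\big)\ge\sqrt K\,e^{-(1+\eta)f}.$$
Letting $\eta\to0$, we get
$$\ln(\sqrt K/\ell(J,K))\sim\frac{(K-J)^2}{2\kappa^2K}\quad\text{if }\sqrt K\ll K-J\ll K.\tag{13}$$

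Now take any sequence $\alpha_i<1$ tending to $1$. Choose $K_i$ so large that $(1-\alpha_i)\sqrt{K_i}\ge i$, and that the error in (12) for $J=\lfloor\alpha_iK_i\rfloor$ is at most $(1-\alpha_i)^2/i$. Then (13) shows that $I(\alpha_i)/(1-\alpha_i)^2\to1/(2\kappa^2)$. Since $I$ is nonincreasing, it is positive on $[0,1)$.

Finally, along any subsequence on which $J/K$ converges, the formula for $\ell$ follows from (12) or (13). ∎

## 6. Further discussion.

The exponent is symmetric around $J=K$ when $\sqrt K\ll|J-K|\ll K/\ln K$, and this symmetry fails further out. For large $K$, halving the number of choices gives a loss of $e^{-\Theta(K)}$, whereas doubling it gives $e^{-\Theta(K/\ln K)}$.

Our results concern $K\to\infty$ outside the window $|J-K|=O(\sqrt K)$, and they determine the exponent only to first order. It would be interesting to find the lower-order terms, and to know whether $I$ has a closed form. For the cardinal version, our lower bound does not cover $J-K=O(K/\ln K)$, and we do not know whether values change the exponent there.

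## Appendix. Omitted proofs

**Proof of Lemma 5.** The Bessel functions satisfy $\mathsf J_0'=-\mathsf J_1$ and $(x\mathsf J_1)'=x\mathsf J_0$. In particular, both are positive on $(0,\kappa)$. For $0\le x\le\kappa$, define the angle $\omega(x)\in[0,\pi/2]$ by $\tan\omega=\mathsf J_1(x)/\mathsf J_0(x)$. Then
$$\frac{d\omega}{dx}=\frac ax,\qquad\text{where }a=x-\sin\omega\cos\omega.$$
Since $d\omega/dx\le1$, we have $\omega\le x$, and so $a>0$ for $x>0$. Thus $t=\cos^2\omega$ decreases strictly from $1$ to $0$, and we may regard $a$ as a function of $t$. It satisfies $a(0)=\kappa$ and $a(1)=0$.

We have $da/dx=1-(a/x)\cos2\omega$ and $dt/dx=-2(a/x)\sin\omega\cos\omega$. Substituting $x=a+\sin\omega\cos\omega$ and $\tan\omega=r$ gives
$$\frac{da}{dt}=-r-\frac1{2a}.$$
From now on primes denote derivatives in $t$. We have $(a^2)'=-1-2ar$, $a\le\kappa$, and $\int_t^1r\le2(1-t)$. Hence $1-t\le a^2\le(1+4\kappa)(1-t)$.

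Define
$$h(t)=\frac1\kappa\exp\Big(\int_0^t\frac ra\Big),\qquad z=ah.$$
Since $r/a\le t^{-1/2}$, the stated bounds on $h$ and $z$ hold. Also $z(0)=1$ and $(1/h)'=-r/z$. Finally, $z'=-h/(2a)$, so that
$$(z^2)'=-h^2,\qquad(az)'=-(zr+h).$$
Integrating these two equations gives the remaining identities. ∎
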